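# Componentwise Scaling Can Replace the Predictor Step in Infeasible Path-Following for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In Tseng's infeasible predictor-corrector method, the corrector may use primal, dual or primal-dual scaling. We ask what is gained by choosing the scaling separately for each component. The resulting method takes only corrector steps, each costing $O(n^3)$ arithmetic operations and root extractions. For every solvable monotone LCP and every well-centred positive starting point, feasible or not, it has three properties. (i) It needs at most a constant times as many iterations as any method that moves the iterate and the centering parameter along line segments in a 2-norm neighborhood of the same path. The constant depends only on the radius of that neighborhood, which may be any number below 1. (ii) Against a fixed wide neighborhood the factor is $O(n)$, and this order is attained. (iii) It stops at an exact solution, with or without strict complementarity.

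**KEY WORDS.** Monotone linear complementarity problem, infeasible-interior-point method, scaling, straight line complexity, finite termination.

## 1 Introduction

Tseng [17] analyzed an infeasible path-following method whose corrector step reduces both the centering parameter and the infeasibility. He observed that primal, dual and primal-dual scaling serve equally well in this step, and that the predictor step is needed only for fast local convergence. The three scalings are diagonal, so they can also be mixed. We show that a corrector with a suitably mixed scaling does the work of *every* straight predictor step, up to a constant factor, however the predictor direction is chosen.

Comparisons of this kind are known for linear programming from a feasible start. Following the layered least squares method of Vavasis and Ye [18], Allamigeon et al. [1] gave a method whose iteration count is within a factor $O(n^{1.5}\log n)$ of the least number of line segments that traverse a fixed wide neighborhood of the central path. Dadush et al. [2] showed that the trust region method of Lan, Monteiro and Tsuchiya [8] is within a constant factor of the corresponding number for the 2-norm neighborhood. They also gave a wide-neighborhood method with a better running time than that of [1]. In their setting the primal and dual displacements are orthogonal. Orthogonality is lost for monotone LCP, and along an infeasible path the inner product of the displacements does not even have a fixed sign.

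Our main result, Thm. 3.1, holds for all solvable monotone LCPs, with constants that do not depend on the data or on the size of the starting point. It gives a constant factor for the 2-norm neighborhoods and a factor $O(n)$ for the wide ones. The latter improves the factor in [1] even for linear programming. We compare iteration counts in exact real arithmetic, and make no claim about bit complexity or about methods that follow curved arcs.

The method also terminates finitely. Without strict complementarity, the usual first-order methods converge only linearly [11], although superlinear convergence can be restored by other means [10], [16], and exact solutions can be found by rounding [6]. Here the exact solution comes from the corrector itself.

The problem is to find $(x^*,y^*)\in\Re^{2n}$ with

$$x^*\ge0,\quad y^*\ge0,\quad Mx^*+q=y^*,\quad (x^*)^Ty^*=0, \tag{1.1}$$

where $q\in\Re^n$ and $M\in\Re^{n\times n}$ is positive semidefinite, not necessarily symmetric. *We assume throughout that the solution set $S$ is nonempty.*

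We write $e$ for the vector of ones, $\|\cdot\|$ for the 2-norm and $\|\cdot\|_k$ for the $k$-norm. Products, quotients, powers and functions of vectors are taken componentwise. For $\theta>0$ let $\psi(\theta)=\theta-1-\ln\theta$, and for a vector $p>0$ let $\Psi(p)=\sum_i\psi(p_i)$. We will use the elementary bounds

$$\min\{1,\ln^2\theta\}\le3\psi(\theta),\qquad \theta\le2\psi(\theta)+2,\qquad |\theta-1|+|\ln\theta|=O\big(\sqrt{\psi(\theta)}+\psi(\theta)\big). \tag{1.2}$$

Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

## 2 An Infeasible Corrector-Only Algorithm

Let $\phi_w(x,y)=\|e-xy/w\|$ and $\beta=1/100$. Fix any $(x^0,y^0,w^0)>0$ with $\phi_{w^0}(x^0,y^0)\le\beta$, and let

$$r=(Mx^0+q-y^0)/w^0,\qquad \mathcal F=\{(x,y,w)>0\mid Mx+q-y=wr,\ w\le w^0\}.$$

As in [17], all iterates lie in $\mathcal F$.

Let $(x^t,y^t,w^t)\in\mathcal F$ and $a^t\in\{0,\frac12,1\}^n$. For $h\ge0$ put $w=w^t\exp(-h)$. Let $(\Delta x,\Delta y)$ satisfy $M\Delta x-\Delta y=(w-w^t)r$ and, for each $i$,

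$$\begin{aligned}
(w/x_i^t)\Delta x_i+x_i^t\Delta y_i&=w-x_i^ty_i^t &&\text{if } a_i^t=0,\\
y_i^t\Delta x_i+(w/y_i^t)\Delta y_i&=w-x_i^ty_i^t &&\text{if } a_i^t=1,\\
y_i^t\Delta x_i+x_i^t\Delta y_i&=2\big(\sqrt{wx_i^ty_i^t}-x_i^ty_i^t\big) &&\text{if } a_i^t=\tfrac12 .
\end{aligned} \tag{2.1}$$

These are the primal, dual and primal-dual scalings of [17], aimed at the new parameter $w$. In the third we use the righthand side of Darvay [3]. Write $(x^t(h),y^t(h))=(x^t+\Delta x,y^t+\Delta y)$.

Equations (2.1) say precisely that, for some $d\in\Re^n$,

$$x^t(h)=z(e+d),\qquad y^t(h)=(w/z)(e-d),\qquad\text{where } z=(x^t)^{e-a^t}(w/y^t)^{a^t}. \tag{2.2}$$

(The same form of Newton system appears in log-domain methods [14].) The system has a unique solution, since $M+\mathrm{diag}(w/z^2)$ is positive definite. By (2.2), $\phi_w(x^t(h),y^t(h))=\|d\|_4^2$. We call $h$ *admissible* if this number is at most $\beta$. In that case $\|d\|_\infty\le1/10$, so $(x^t(h),y^t(h),w)\in\mathcal F$.

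**Algorithm 2.1** *For $t=0,1,\ldots$, do the following.*

**Choice of Scaling:** *Solve*

$$y^t\Delta x+x^t\Delta y=-x^ty^t,\qquad M\Delta x-\Delta y=-w^tr, \tag{2.3}$$

*and put $\hat u=-\Delta x/x^t$. For each $i$, let $a_i^t$ be an element of $\{0,\frac12,1\}$ nearest to $\hat u_i$.*

**Corrector Step:** *If all sufficiently large $h$ are admissible, stop and output $\lim_{h\to\infty}(x^t(h),y^t(h))$. Otherwise, let $\bar h^t$ be the largest number such that all $h\in[0,\bar h^t]$ are admissible. Choose any admissible*

$$h^t\ge\max\{\bar h^t/9,\ \bar h^t-5\}, \tag{2.4}$$

*and set $(x^{t+1},y^{t+1},w^{t+1})=(x^t(h^t),\,y^t(h^t),\,w^t\exp(-h^t))$.*

Lemma 3.3 shows that $\bar h^t>0$, and Thm. 4.1 shows that the limit exists. System (2.3) is the predictor system of [12], [17], but no step is taken along its solution. It serves only as an indicator, in the manner of [11].

The matrix in (2.1) depends on $h$. The slack in (2.4) nevertheless lets us carry out an iteration with $O(n^3)$ arithmetic operations, comparisons and extractions of $k$th roots, as follows.

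Put $s=\exp(-h/2)$. The system for $(x^t(h),y^t(h))$ has a matrix $E_0+wE_1$ of order $2n$ and a righthand side quadratic in $s$. Reduce $(E_0+w^tE_1)^{-1}E_1$ to Hessenberg form. The solution and the determinant can then be evaluated at any $s$ in $O(n^2)$ operations. By Cramer's rule the solution is a rational function of $s$ of degree $O(n)$, so $O(n)$ evaluations and interpolation give its coefficients. Substituting $s=1/(1+\zeta)$ and clearing denominators gives a polynomial $F(\zeta)=\sum_jc_j\zeta^j$ of degree $O(n)$ such that $h=2\ln(1+\zeta)$ is admissible exactly when $F(\zeta)\ge0$.

The algorithm stops if $F$ is zero or has a positive leading coefficient, and the limit is read off from the interpolated coefficients. Otherwise $\bar h^t$ corresponds to a root $\bar\zeta>0$ of $F$, which we locate by the classical Newton polygon argument [13]. Let $j$ maximize $|c_j|\bar\zeta^j$. Since the terms sum to zero, some $k\ne j$ has $|c_k|\bar\zeta^k\ge3^{-|k-j|}|c_j|\bar\zeta^j$. Hence

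$$\tfrac13|c_j/c_k|^{1/(k-j)}\in[\bar\zeta/9,\bar\zeta].$$

Test all $O(n^2)$ numbers of this form, and take the largest one at which $F\ge0$. It is at least $\bar\zeta/9$. This implies (2.4), because $\ln(1+\zeta)$ is concave and $2\ln9<5$.

## 3 Global Comparison with Straight Steps

For $D\ge1$ and $\gamma\in(0,1]$, let

$$\mathcal N(D,\gamma)=\{(x,y,w)\in\mathcal F\mid \Psi(xy/w)\le D,\ \ xy\ge\gamma we\}.$$

We will bound the number of iterations that Algorithm 2.1 spends alongside any one line segment in this set.

Convex combinations of $(x^0,y^0,w^0)$ and $(x^*,y^*,0)$, with $(x^*,y^*)\in S$, give a point of $\mathcal F$ for each $w\in(0,w^0]$. A strictly feasible monotone LCP has a unique centre for each positive parameter [7]. Hence there is a unique $(\bar x(w),\bar y(w),w)\in\mathcal F$ with $\bar x\bar y=we$. It is smooth in $w$ by the implicit function theorem.

We regard functions of $w$ also as functions of $\tau=\ln(w^0/w)$. A prime denotes $d/dw$, a dot denotes $d/d\tau$, and $\tau^t=\ln(w^0/w^t)$. Let

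$$u=w\bar x'/\bar x,\qquad v=w\bar y'/\bar y=e-u,\qquad \omega=\|uv\|^{1/2}.$$

The integral of $\omega$ is the curvature integral of Sonnevend, Stoer and Zhao [15].

The first lemma is a standard estimate of the distance to the path.

**Lemma 3.1** *Let $(x,y,w)\in\mathcal F$, $f=x/\bar x(w)$ and $g=y/\bar y(w)$. Then $\Psi(f)+\Psi(g)\le\Psi(xy/w)$. If $\phi_w(x,y)\le\beta$, then $\|\ln f\|\le2\beta$ and $\|\ln g\|\le2\beta$.*

**Proof.** Since $y-\bar y=M(x-\bar x)$, we have $(f-e)^T(g-e)\ge0$. Also $fg=xy/w$ and

$$\psi(f_ig_i)=\psi(f_i)+\psi(g_i)+(f_i-1)(g_i-1). \tag{3.1}$$

Summing over $i$ proves the first claim. If $\phi_w(x,y)\le\beta$, then $\Psi(xy/w)\le\beta^2$, and (1.2) gives the second. ■

The next lemma shows that admissibility is governed by how far the path departs from the power law $\bar x_i\propto w^{a_i^t}$. This departure is

$$\delta^t(h)=\ln\bar x(w^t\exp(-h))-\ln\bar x(w^t)+ha^t=-\int_{\tau^t}^{\tau^t+h}(u-a^t)\,d\tau .$$

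**Lemma 3.2** *Let $(x^t,y^t,w^t)\in\mathcal F$ satisfy $\phi_{w^t}(x^t,y^t)\le\beta$, and let $a^t\in\{0,\frac12,1\}^n$ be arbitrary. If $\|\delta^t(h)\|_4\le1/20$, then $h$ is admissible. If $h$ is admissible, then $\|\delta^t(h)\|_\infty\le1/5$.*

**Proof.** Let $f,g$ be as in Lemma 3.1 for $(x^t,y^t,w^t)$. Let $w,z,d$ be as in (2.2), and put $\vartheta=\ln(\bar x(w)/z)$. Then

$$\vartheta=\delta^t(h)-(e-a^t)\ln f+a^t\ln g. \tag{3.2}$$

By (2.2), the inequality $(x^t(h)-\bar x(w))^T(y^t(h)-\bar y(w))\ge0$ reads

$$(e+d-\exp\vartheta)^T(e-d-\exp(-\vartheta))\ge0,$$

that is, $\|d-\sinh\vartheta\|\le\|\cosh\vartheta-e\|$. Expanding in power series gives

$$\|d\|_4\le\|\sinh\vartheta\|_4+\|\cosh\vartheta-e\|\le\exp(\|\vartheta\|_4)-1 .$$

If $\|\delta^t(h)\|_4\le1/20$, then (3.2) and Lemma 3.1 give $\|\vartheta\|_4\le0.09$. Hence $\|d\|_4\le0.1=\sqrt\beta$.

Conversely, let $h$ be admissible. We have $\vartheta=\ln(e+d)-\ln(x^t(h)/\bar x(w))$, so Lemma 3.1 gives $\|\vartheta\|_\infty\le0.11+2\beta$. The second claim now follows from (3.2). ■

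The third lemma shows that the indicator selects the right scaling when there is one, and that every step covers a fixed amount of $\int(1+\omega)\,d\tau$.

**Lemma 3.3** *Let $\nu=1+\omega(\tau^t)$ at iteration $t$ of Algorithm 2.1.*

*(a) If $\|u(\tau^t)-a\|_\infty\le1/8$ for some $a\in\{0,\frac12,1\}^n$, then $a^t=a$.*

*(b) On $[\tau^t,\tau^t+1/(25\nu)]$ we have $\|\dot u\|\le4\nu^2$, and every $h\in[0,1/(25\nu)]$ is admissible.*

*(c) Unless the algorithm stops, $h^t\ge1/(225\nu)$ and $\int_{\tau^t}^{\tau^{t+1}}(1+\omega)\,d\tau\ge1/226$.*

**Proof.** (a) Evaluate $u,v$ at $\tau^t$, and let $f,g$ be as in the preceding proof. Comparing (2.3) with $M\bar x'-\bar y'=r$ and using monotonicity gives

$$(f\hat u-u)^T(g(e-\hat u)-v)\ge0 .$$

With $A=(e-1/f)u$ and $B=(e-1/g)v$, this becomes

$$\big\|\sqrt{fg}\,\big(\hat u-u+(A-B)/2\big)\big\|\le\big\|\sqrt{fg}\,(A+B)/2\big\| .$$

We have $|f_ig_i-1|\le\beta$, and Lemma 3.1 bounds $\|e-1/f\|$ and $\|e-1/g\|$ by $0.021$. Hence, for every $a\in[0,1]^n$,

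$$\|\hat u-u\|\le1.02(\|A\|+\|B\|)\le(1+\|u-a\|_\infty)/20. \tag{3.3}$$

Under the hypothesis of (a), this gives $\|\hat u-a\|_\infty<1/4$, so $a^t=a$.

(b) Differentiation gives $w^2\bar x''=-\bar x(uv+\dot u)$ and $w^2\bar y''=-\bar y(uv-\dot u)$. Since $\bar y''=M\bar x''$, it follows that $\|\dot u\|\le\|uv\|=\omega^2$.

The derivative of $uv$ is $(v-u)\dot u$, and $|v_i-u_i|\le1+2\min\{|u_i|,|v_i|\}\le1+2\omega$. Thus $|\dot\omega|\le(\frac12+\omega)\omega$ wherever $\omega>0$. So $1/(1+\omega)$ is Lipschitz in $\tau$ with constant 1. On the interval in (b) this gives $1+\omega\le2\nu$, and hence $\|\dot u\|\le4\nu^2$.

Let $b\in\{0,1\}^n$ be nearest to $u=u(\tau^t)$. Then $(u_i-b_i)^2\le|u_iv_i|$, so $\|u-b\|_4\le\omega(\tau^t)$. Since $|\hat u_i-a_i^t|\le|\hat u_i-b_i|$, (3.3) yields

$$\|u-a^t\|_4\le\|u-b\|_4+2\|\hat u-u\|\le1.1\nu .$$

For $h\le1/(25\nu)$ we conclude that $\|\delta^t(h)\|_4\le1.1\nu h+2\nu^2h^2<1/20$, and Lemma 3.2 applies.

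(c) The first bound follows from (b) and (2.4). On $[\tau^t,\tau^t+1/(225\nu)]$, the Lipschitz property gives $1+\omega\ge225\nu/226$, which proves the second. ■

Now fix a line segment in $\mathcal N(D,\gamma)$ along which $w$ is not constant. Write it as $(\tilde x(w),\tilde y(w),w)$ with $\tilde x,\tilde y$ affine in $w$, and let $[\tau_-,\tau_+]$ be its range of $\tau$. On this range put

$$p=\tilde x\tilde y/w,\quad f=\tilde x/\bar x,\quad g=\tilde y/\bar y,\quad \tilde u=w\tilde x'/\tilde x,\quad \tilde v=w\tilde y'/\tilde y,\quad \ell=e-\tilde u-\tilde v .$$

Then $M\tilde x'-\tilde y'=r$, and Lemma 3.1 gives

$$\Psi(f)+\Psi(g)\le\Psi(p)\le D. \tag{3.4}$$

Whenever $w$ and $(1+s)w$ both belong to the segment,

$$\frac{\tilde x((1+s)w)}{\tilde x(w)}=e+s\tilde u,\qquad \frac{\tilde y((1+s)w)}{\tilde y(w)}=e+s\tilde v,\qquad \frac{p((1+s)w)}{p(w)}=e+\frac{s^2\tilde u\tilde v-s\ell}{1+s}. \tag{3.5}$$

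Call a subinterval of $[\tau_-,\tau_+]$ of length $\lambda>0$ *tame* if $\lambda\max\{1,\|\tilde u\|_\infty,\|\tilde v\|_\infty\}\le36$ on it. The next lemma handles the two ends of the segment.

**Lemma 3.4** *(a) On a tame interval $H$ of length $\lambda$,*

$$\|\ell\|=O(\sqrt D/\lambda),\qquad\|\tilde u\tilde v\|=O(\sqrt D/\lambda^2),\qquad\int_H(1+\omega)\,d\tau=O(\sqrt D).$$

*(b) At distance $\varrho>0$ from the nearer end of $[\tau_-,\tau_+]$, both $\|\tilde u\|_\infty$ and $\|\tilde v\|_\infty$ are at most $2/\min\{\varrho,1\}$.*

*(c) The integral of $1+\omega$ over the points of $[\tau_-,\tau_+]$ within distance 7 of an end is $O(\sqrt D\ln(2D/\gamma))$.*

**Proof.** (a) Fix a point of $H$. Choose $s=\pm\lambda/100$ so that $(1+s)w$ also corresponds to a point of $H$. Since $|s|$, $|s\tilde u_i|$ and $|s\tilde v_i|$ are at most $0.36$, the ratio $R_i=p_i((1+s)w)/p_i(w)$ lies between two positive absolute constants. By (1.2),

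$$(R_i-1)^2=O(\min\{1,\ln^2R_i\})=O\big(\psi(p_i(w))+\psi(p_i((1+s)w))\big).$$

So (3.5) gives $\|s^2\tilde u\tilde v-s\ell\|=O(\sqrt D)$. The same holds with $s/2$ in place of $s$. Linear combinations of the two vectors give the first two bounds.

For the third, let $\xi=u-\tilde u$ and $\eta=v-\tilde v$. Then

$$\xi+\eta=\ell,\qquad \tfrac{d}{d\tau}\psi(f)=(f-e)\xi,\qquad \tfrac{d}{d\tau}\psi(g)=(g-e)\eta .$$

Since $\bar y'-\tilde y'=M(\bar x'-\tilde x')$, we have

$$0\le(u-f\tilde u)^T(v-g\tilde v)=(\xi-(f-e)\tilde u)^T(\eta-(g-e)\tilde v).$$

Expanding this and using $\xi+\eta=\ell$ yields

$$\begin{aligned}
\tfrac12(\|\xi\|^2+\|\eta\|^2)\le{}&\tilde u^T\tfrac{d}{d\tau}\psi(f)+\tilde v^T\tfrac{d}{d\tau}\psi(g)+\tfrac12\|\ell\|^2\\
&-\ell^T\big((f-e)\tilde u+(g-e)\tilde v\big)+(\tilde u\tilde v)^T\big((f-e)(g-e)\big).
\end{aligned} \tag{3.6}$$

Each of the last three terms is $O(D/\lambda^2)$. For $\|\ell\|^2$ this was just shown. For the next term, $\lambda\ell_i=O(1)$, so (1.2) gives $|\lambda\ell_i||f_i-1|=O(\lambda^2\ell_i^2+\psi(f_i))$, and likewise for $g$. Now sum over $i$ and use (3.4). For the last term, (3.1) and (3.4) give $\|(f-e)(g-e)\|_1\le2D$.

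We integrate the first two terms of (3.6) by parts. The derivative of $\tilde u$ is $\tilde u^2-\tilde u$, whose components are $O(1/\lambda^2)$, and the same holds for $\tilde v$. By (3.4), these two terms have integral $O(D/\lambda)$ over $H$.

Thus $\int_H(\|\xi\|^2+\|\eta\|^2)\,d\tau=O(D/\lambda)$, and the Cauchy-Schwarz inequality gives $\int_H(\|\xi\|+\|\eta\|)\,d\tau=O(\sqrt D)$. Finally, $uv=\tilde u\tilde v+\tilde u\eta+\tilde v\xi+\xi\eta$ implies

$$1+\omega=O\big(D^{1/4}/\lambda+\|\xi\|+\|\eta\|\big),$$

and the third bound follows.

(b) By (3.5), $e+s\tilde u>0$ for $s=\exp(\pm\varrho)-1$. Hence $\|\tilde u\|_\infty\le1/(1-\exp(-\varrho))\le2/\min\{\varrho,1\}$. The same argument applies to $\tilde v$.

(c) Let $T=\min\{1,\tau_+-\tau_-\}$. At any point of the segment, choose $s=\pm T/8$ so that $(1+2s)w$ belongs to the segment. Then $1+s\tilde u_i$ and $1+s\tilde v_i$ both exceed $1/2$. By (3.5) and (1.2), their product is at most $\frac98(2D+2)/\gamma$. Hence $\|\tilde u\|_\infty$ and $\|\tilde v\|_\infty$ are at most $72D/(\gamma T)$ on the whole segment.

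It follows that the two end intervals of length $\lambda_0=\gamma T/(2D)$ are tame. Cut the rest of the set in (c) at the midpoint of $[\tau_-,\tau_+]$ and at the distances $2\lambda_0,4\lambda_0,\ldots$ from the nearer end. The resulting intervals are tame by (b). There are $O(\ln(2D/\gamma))$ of them, since all distances involved are at most $7T$. Now apply (a). ■

The middle of the segment may be arbitrarily long, and the path need not stay close to it on the scale that the algorithm resolves. The following lemma is the key to the analysis. It gives an increasing potential, with total increase $O(D)$, that pays for every movement of the path away from one fixed power law. It is similar in spirit to Halpern's argument [4] that a regularization path has square-summable increments.

**Lemma 3.5** *Assume $\tau_+-\tau_->8$. There exist $a\in\{0,1\}^n$ and a smooth function $G$ on $[\tau_-,\tau_+]$ such that*

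$$\dot G\ge\|u-a\|^2,\qquad G(\tau_2)-G(\tau_1)\ge\frac13\min\Big\{1,\Big\|\int_{\tau_1}^{\tau_2}(u-a)\,d\tau\Big\|^2\Big\}\quad\text{for all }\tau_1<\tau_2, \tag{3.7}$$

$$G(\tau_+-1)-G(\tau_-+1)=O(D). \tag{3.8}$$

**Proof.** The vector $p(\tilde v-\tilde u)=\tilde x\tilde y'-\tilde y\tilde x'$ is constant, so the sign of $\tilde v_i-\tilde u_i$ does not change along the segment. Put $a_i=0$ if $\tilde u_i\le\tilde v_i$, and $a_i=1$ otherwise. Let $\chi_i=\bar x_i$ in the first case and $\chi_i=\bar y_i$ in the second. Define

$$U=\tilde x'\bar y=f\tilde u,\qquad V=\tilde y'\bar x=g\tilde v,\qquad G_i=U_i+V_i-U_iV_i-\ln\chi_i,\qquad G=\sum_iG_i .$$

Note that $UV=w\tilde x'\tilde y'$.

We first prove (3.7). Let $w_1>w_2$ correspond to $\tau_1<\tau_2$. Put $\sigma=w_2/w_1$ and $\rho=\chi(w_2)/\chi(w_1)$, and let $[\,\cdot\,]$ denote the value at $w_2$ minus the value at $w_1$. The matrix $M$ maps $[\bar x]+(w_1-w_2)\tilde x'$ to $[\bar y]+(w_1-w_2)\tilde y'$. These two vectors therefore have a nonnegative inner product, which gives

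$$e^T[U+V-UV]\ \ge\ -\frac{[\bar x]^T[\bar y]}{w_1-w_2}=\sum_i\frac{(\rho_i-1)(1-\sigma/\rho_i)}{1-\sigma}.$$

Subtracting $\sum_i\ln\rho_i$ from both sides yields

$$G(\tau_2)-G(\tau_1)\ge\Psi(\rho)+\frac{\sigma}{1-\sigma}\sum_i\frac{(\rho_i-1)^2}{\rho_i}. \tag{3.9}$$

We have $|\ln\rho_i|=|\int_{\tau_1}^{\tau_2}(u_i-a_i)\,d\tau|$. So (3.9) and (1.2) give the second inequality in (3.7). Dividing (3.9) by $\tau_2-\tau_1$ and letting $\tau_2\downarrow\tau_1$ gives the first.

To prove (3.8), take $\tau_1=\tau_-+1$, $\tau_2=\tau_+-1$ and $\tau_3=(\tau_1+\tau_2)/2$, and let

$$m_i=\psi(p_i(\tau_3))+\sum_{k=1,2}\Big(\psi(p_i)+\psi(f_i)+\psi(g_i)+\ell_i^2+(\tilde u_i\tilde v_i)^2\Big)(\tau_k).$$

By Lemma 3.4(b), $|\tilde u_i|\le2$ and $|\tilde v_i|\le2$ on $[\tau_1,\tau_2]$. Hence $\tau_1$ and $\tau_2$ lie in tame intervals of length 1. Lemma 3.4(a) and (3.4) then give $\sum_im_i=O(D)$.

It therefore suffices to show that $[G_i]\le O(m_i)$ for each $i$. By symmetry assume $a_i=0$. We drop the index $i$ and distinguish two cases, using a sufficiently small absolute constant $m_0>0$.

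Suppose $m\le m_0$. At $\tau_1$ and at $\tau_2$,

$$\tilde u+\tilde v=1-\ell,\qquad \tilde v-\tilde u=\sqrt{(1-\ell)^2-4\tilde u\tilde v}.$$

So $\tilde u$ and $\tilde v-1$ are $O(\sqrt m)$, as are $f-1$ and $g-1$. Hence $U$ and $V-1$ are $O(\sqrt m)$. In particular $V>0$, so the constant $\tilde y'$ is positive. Since

$$U+V-UV-\ln\bar x=U(1-V)+\psi(V)+1+\ln\tilde y',$$

the increment of this quantity is $O(m)$.

Suppose instead that $m>m_0$. At $\tau_1$ and $\tau_2$ we have $|U|+|V|+|UV|\le2f+2g+4p=O(1+m)$ and $|\ln f|=O(1+m)$. Let

$$A=\tilde x(w_2)/\tilde x(w_1),\qquad B=\tilde y(w_2)/\tilde y(w_1),\qquad p^{(k)}=p(\tau_k).$$

Then $-[\ln\bar x]=[\ln f]-\ln A$, so it remains to bound $-\ln A$ from above. By (3.5), $A-B=(1-\sigma)(\tilde v-\tilde u)(\tau_1)\ge0$. Also $AB=\sigma p^{(2)}/p^{(1)}$. The point $\sqrt\sigma w_1$, which corresponds to $\tau_3$, is a convex combination of $w_1$ and $w_2$ with weight at most $\sqrt\sigma$ on $w_1$. Thus

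$$\frac{p^{(3)}}{p^{(1)}}\le\frac{(A+\sqrt\sigma)(B+\sqrt\sigma)}{\sqrt\sigma}\le A\left(2+\sqrt{\frac{p^{(1)}}{p^{(2)}}}+\sqrt{\frac{p^{(2)}}{p^{(1)}}}\right),$$

where the second inequality uses $B\le\sqrt{AB}\le A$. By (1.2), $-\ln A\le O(1+m)$. Since $1+m=O(m)$ in this case, the proof is complete. ■

Lemmas 3.2-3.5 together give the main result.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Assume $S\neq\emptyset$, and let $D\ge1$ and $\gamma\in(0,1]$. For any line segment in $\mathcal N(D,\gamma)$, at most*

$$C\big(D+\sqrt D\ln(1/\gamma)\big) \tag{3.10}$$

*of the parameters $w^t$ generated by Algorithm 2.1 lie in the range of $w$ on that segment. Consequently, if the ranges of $N$ such segments cover $[\epsilon,w^0]$, then the algorithm stops or reaches $w^t<\epsilon$ within $N$ times (3.10) iterations.*

**Proof.** We may assume that $w$ is not constant on the segment. By Lemma 3.3(c), an interval $H$ contains at most $1+226\int_H(1+\omega)\,d\tau$ of the points $\tau^t$. By Lemma 3.4(c), the number of $\tau^t\in[\tau_-,\tau_+]$ within distance 7 of an end is therefore

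$$O(\sqrt D\ln(2D/\gamma))=O(D+\sqrt D\ln(1/\gamma)).$$

It remains to treat the case $\tau_+-\tau_->8$ and to count the $t$ with $[\tau^t,\tau^{t+1}]\subset[\tau_-+1,\tau_+-7]$. At most one other $\tau^t$ lies in this interval. Let $a$ and $G$ be given by Lemma 3.5. For each such $t$, put $\kappa=\|u(\tau^t)-a\|$ and $\nu=1+\omega(\tau^t)$. Since $a\in\{0,1\}^n$, we have $\omega(\tau^t)^2\le\kappa+\kappa^2$.

First, suppose $\kappa\ge1/8$. Then $\nu\le11\kappa$. By Lemma 3.3, the step has length at least $h_0=1/(2475\kappa)$, and $\|\dot u\|\le484\kappa^2$ on $[\tau^t,\tau^t+h_0]$. So $\|u-a\|\ge\kappa/2$ there, and (3.7) gives

$$G(\tau^{t+1})-G(\tau^t)\ge\kappa^2h_0/4\ge1/79200 .$$

By (3.8), there are $O(D)$ such iterations.

Second, suppose $\kappa<1/8$. Then $\nu\le2$, and Lemma 3.3 gives $a^t=a$ and $h^t\ge1/450$. By (2.4), some $h\le h^t+6$ is not admissible. For this $h$, Lemma 3.2 gives $\|\delta^t(h)\|\ge\|\delta^t(h)\|_4>1/20$. Since $G$ is nondecreasing, (3.7) yields

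$$G(\tau^{t+1}+6)-G(\tau^t)\ge1/1200 .$$

The intervals $[\tau^t,\tau^{t+1}+6]$ lie in $[\tau_-+1,\tau_+-1]$. Each point belongs to $O(1)$ of them, because every step of this second kind has length at least $1/450$. By (3.8), there are $O(D)$ such iterations as well. ■

Two cases are of particular interest.

* For any fixed $\beta'<1$, the set of points of $\mathcal F$ with $\phi_w(x,y)\le\beta'$ lies in $\mathcal N(1/(1-\beta'),\,1-\beta')$. If $N$ segments in this set cover $[\epsilon,w^0]$, then Algorithm 2.1 needs $O(N)$ iterations, with a constant depending only on $\beta'$.
* For any fixed $\gamma$, the wide neighborhood given by $xy\ge\gamma we$ and $x^Ty\le2nw$ lies in $\mathcal N(n+n\ln(1/\gamma),\,\gamma)$. The corresponding count is $O(nN)$, with a constant depending only on $\gamma$.

The segments may be chosen with full knowledge of the solution. They need not join up, so centering steps at fixed $w$ are free for the competing method.

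The segments must be straight in $(x,y,w)$, as the steps in [17] are. If $r\ne0$, this follows from straightness in $(x,y)$. It also follows when $r=0$, $M$ is skew-symmetric and $w=x^Ty/n$, which is the linear programming setting of [1], [2]. For $r=0$ and general $M$, the theorem does not cover steps along which $w$ varies nonlinearly.

The linear dependence on $D$ cannot be improved, even by a better rule for choosing the scalings.

**Proposition 3.1** *For all $1\le k\le n$, there is a problem with positive diagonal $M$, and an infeasible starting point with $w^0=1$, such that one segment in $\mathcal N(k,1)$ covers $[20^{-k},1]$, while any sequence of admissible corrector steps, with any scalings, needs at least $k$ steps to reach $w\le20^{-k}$.*

**Proof.** Let $M_{ii}=10\cdot20^{-i}$ and $q=-Me$. Let $r_i=-2$ for $i\le k$ and $r_i=-1$ for $i>k$. Start from the positive solution of $xy=e$, $Mx+q-y=r$. The segment $\tilde x=e$, $\tilde y=-wr$ has $p=-r$, so it lies in $\mathcal N(k,1)$. It also satisfies $\tilde x^T\tilde y\le2nw$.

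For $i\le k$, the path satisfies $w(2-1/\bar x_i)=M_{ii}(1-\bar x_i)$. Thus $\bar x_i\le0.6$ for $w\ge20^{1-i}$, and $\bar x_i\ge0.9$ for $w\le20^{-i}$. A step across the whole interval $[20^{-i},20^{1-i}]$ would have $\delta_i^t(h)\ge\ln1.5>1/5$, which Lemma 3.2 excludes. So each of these $k$ intervals has some $w^t$ in its interior. ■

## 4 Finite Termination

Let $I$ be the set of $i$ such that $x_i^*>0$ for some $(x^*,y^*)\in S$. Let $J$ be the corresponding set for $y^*$, and let $K$ be the set of remaining indices. A strictly complementary solution exists exactly when $K=\emptyset$. Define $a_i^*$ to be $0$ on $I$, $1$ on $J$ and $\frac12$ on $K$. In the two proofs below, constants may depend on the problem and on the starting point.

Fix $(x^*,y^*)\in S$, and let $\mu=w/w^0$ and $C^*=nw^0+(x^0)^Ty^0+(x^*)^Ty^0+(x^0)^Ty^*$. Mizuno's inequalities ([9]; see [17, Lemma 3.2]), applied to the path, state that

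$$\bar x^Ty^0+\bar y^Tx^0\le C^*,\qquad(1-\mu)(\bar x^Ty^*+\bar y^Tx^*)\le\mu C^*. \tag{4.1}$$

The following description of the end of the path is known (cf. [11], [16]). We include a short proof. Its three exponents are exactly those of the three scalings in (2.2).

**Lemma 4.1** *As $w\to0$, the vector $\ln\bar x(w)-a^*\ln w$ has a finite limit, and $u\to a^*$.*

**Proof.** By (4.1), the path is bounded, $\bar y_i=O(w)$ for $i\in I$, and $\bar x_i=O(w)$ for $i\in J$. Also

$$(\bar x-x^*)^TM(\bar x-x^*)=(\bar x-x^*)^T(\bar y-y^*+wr)=O(w),$$

so $\|(M+M^T)(\bar x-x^*)\|=O(\sqrt w)$. Thus $(\bar x,\bar y)$ violates the linear system

$$(x,y)\ge0,\quad y=Mx+q,\quad(M+M^T)(x-x^*)=0,\quad x^Ty^*+y^Tx^*=0$$

by $O(\sqrt w)$. This system is solved by $(x^*,y^*)$, and all of its solutions lie in $S$. By Hoffman's bound [5], $(\bar x,\bar y)$ is within $O(\sqrt w)$ of $S$. Hence $\bar x_i$ and $\bar y_i$ are $O(\sqrt w)$ for $i\in K$.

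Since $\bar x\bar y=we$, each ratio $\bar x_i/w^{a_i^*}$ therefore stays between two positive constants. This ratio is a semialgebraic function of $w$. By Puiseux's theorem, it is given near 0 by a convergent power series in $w^{1/m}$ for some $m$, and the constant term is positive. Both claims follow. ■

**Theorem 4.1** *Assume $S\ne\emptyset$.*

*(a) Algorithm 2.1 stops after finitely many iterations, and its output is a solution with $x_I>0$ and $y_J>0$. At every earlier iteration,*

$$1/h^t\le225\Big(2+\sqrt n+C^*\|r\|_\infty/\min_iy_i^0\Big). \tag{4.2}$$

*(b) The lengths $h$ of all admissible steps with $a^t\ne a^*$, taken from points of $\mathcal F$ with $\phi_{w^t}(x^t,y^t)\le\beta$, are bounded by a constant.*

*(c) If $K\ne\emptyset$, then for any fixed $D$ and $\gamma$, the number of segments in $\mathcal N(D,\gamma)$ needed to cover $[\epsilon,w^0]$ is at least a positive constant times $\ln(w^0/\epsilon)$.*

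**Proof.** (a) From $M(\bar xu)=\bar yv+wr$ and monotonicity, we obtain $u^T(e-u+\bar xr)\ge0$. Hence $\|u\|\le\sqrt n+\|\bar x\|_1\|r\|_\infty$. Since $\omega\le1+\|u\|$, (4.1) and Lemma 3.3(c) give (4.2).

If the algorithm never stopped, (4.2) would give $w^t\to0$. For large $t$, Lemmas 4.1 and 3.3(a) would then give $a^t=a^*$ and $\|\delta^t(h)\|_4\le1/20$ for all $h\ge0$. By Lemma 3.2 every $h$ would be admissible, so the algorithm would stop, a contradiction.

At the last iteration, Lemma 3.1 shows that for large $h$ the point $(x^t(h),y^t(h))$ is componentwise within a factor $\exp(2\beta)$ of the path. It is thus bounded as $h\to\infty$. Being rational in $\exp(-h/2)$, it converges. The limit satisfies (1.1), and by Lemma 4.1 it has $x_I>0$ and $y_J>0$.

(b) By Lemma 4.1, $\delta^t(h)=h(a^t-a^*)+O(1)$, uniformly in $w^t$ and $h$. Now apply the second part of Lemma 3.2.

(c) On a segment in $\mathcal N(D,\gamma)$, (3.4) and (1.2) give $f_i,g_i\le2D+2$, while $f_ig_i\ge\gamma$. So for $i\in K$ there are positive constants $c_1,c_2$, independent of the segment, such that $c_1\sqrt w\le\tilde x_i(w)\le c_2\sqrt w$. If the segment has range $[\sigma w_1,w_1]$, then linear interpolation at $\sqrt\sigma w_1$ gives $c_1\sigma^{1/4}\le2c_2\sigma^{1/2}$. Hence $\sigma$ is bounded away from zero. ■

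By (4.2), Algorithm 2.1 keeps the worst-case rates of [17]. It halves $w$ in $O(\sqrt n)$ iterations from a feasible start. From the standard infeasible start of [17, Sec. 3], the last term in the parentheses of (4.2) is at most $8n$, so $O(n)$ iterations suffice.

Part (b) shows that mixing the scalings is necessary. If two of the sets $I,J,K$ are nonempty, then a method that takes only the steps (2.1), each with a single scaling for all components, reduces $w$ at best linearly.

Part (c) shows that Thm. 3.1 has no converse, and there is none under strict complementarity either. Take $M$ to be the identity and $q=-e$, and start at the feasible centre with $w^0=n^{-1/4}/20$. Then $1<\bar x_i\le1+w$ and $w/2\le u_i\le w$. By Lemmas 3.2 and 3.3(a), Algorithm 2.1 stops in its first iteration. On the other hand, $\omega$ is of order $n^{1/8}$ for $\tau\in[0,1]$. By Lemma 3.4(c), for fixed $D$ and $\gamma$, at least a constant times $n^{1/8}$ segments are needed to cover this interval alone.
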